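\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}

\title{Polynomial-Time Design of Locally Private Mechanisms:\\ The Approximation Threshold via Zonotopes and Small-Set Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of finding the most informative $\eps$-locally differentially private mechanism for a given statistical model. The optimum is known to solve a convex program of exponential size. We read its dual constraint as a condition on a zonotope, which is a Max-Cut type problem for small $\eps$ and a small-set problem for large $\eps$. This view determines the best polynomial-time approximation ratio, up to an absolute constant, at every privacy level. (i) Gaussian rounding of a semidefinite relaxation approximates the optimal asymptotic mean squared error, and the other standard Fisher information criteria, within a factor $O(e^\eps/(1+\eps))$. The factor is $(1+o(1))e^\eps/(8\eps)$ as $\eps\to\infty$. (ii) Under the Small-Set Expansion Hypothesis this is optimal, including the constant $1/8$. The lower bound holds for all these criteria when users have public covariates, and for the trace criterion without covariates. (iii) For the mutual information between a hypothesis and the private report, the threshold is also of order $e^\eps/(1+\eps)$. To our knowledge, no inapproximability factor that grows with $\eps$ was known for these problems.
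\end{abstract}

\noindent\textbf{Keywords:} Local differential privacy, Fisher information, semidefinite programming, hardness of approximation

\section{Introduction}

Under local differential privacy, each user randomizes their data before the learner sees it. The choice of randomizer determines how many users are needed. Optimal choices are known for some symmetric problems, such as estimating a discrete distribution \cite{yb} or a mean on the sphere \cite{aft}. For a general model on $n$ symbols, Kairouz, Oh and Viswanath \cite{kov} reduced the choice to a program with $2^n$ variables. This leaves a basic question. When the number of parameters is unrestricted, how much statistical efficiency must be given up to design the mechanism in polynomial time?

Wang and Pilanci \cite{wp} met a program of a similar form in the training of two-layer ReLU networks. They expressed its dual constraint through zonotopes, recognized the radius of a zonotope as a Max-Cut type problem, and built a network from Gaussian roundings of the semidefinite relaxation. Their activation patterns correspond to the extreme columns of a private mechanism. For small $\eps$ the two dual constraints nearly coincide. For large $\eps$, privacy favors patterns with few active coordinates, and the relaxation, the rounding and the reduction all have to change.

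In this paper we make these changes and answer the question. The contributions are the following.
\begin{itemize}
\item We give a semidefinite relaxation of the set of attainable Fisher information matrices. Rounding it loses at most a factor $(1+o(1))e^\eps/(8\eps)$, in all directions simultaneously.
\item We prove a matching lower bound under the Small-Set Expansion Hypothesis. The reduction gives each user many random vertices of a graph. Non-expanding sets then produce rare, highly informative events. Without such sets, every projection of the score is nearly Gaussian.
\item We obtain upper and lower bounds of the same order for mutual information with an arbitrary number of hypotheses.
\end{itemize}
Table \ref{tab:summary} collects the bounds. The loss is already large at moderate privacy levels: at $\eps=8$ our lower bound exceeds $46$.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
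\toprule
Objective & Privacy level & Achievable ratio & Hard ratio\\
\midrule
Fisher information & $\eps\to0$ & $\pi/2+o(1)$ & $\pi/2-o(1)$\\
Fisher information & $\eps\to\infty$ & $(1+o(1))\,e^\eps/(8\eps)$ & $(1-o(1))\,e^\eps/(8\eps)$\\
Mutual information & $\eps\to\infty$ & $O(e^\eps/\eps)$ & $(1-o(1))\,e^\eps/(8\eps)$\\
\bottomrule
\end{tabular}
\caption{Approximability of mechanism design. The lower bound in the first row is NP-hardness. The other two use the Small-Set Expansion Hypothesis.}\label{tab:summary}
\end{table}

\subsection{Related work}

Steinberger \cite{st} showed that, for a scalar parameter, the largest private Fisher information determines the optimal asymptotic variance, and computed it with the program of \cite{kov}; see also \cite{ag}. Barnes, Chen and \"Ozg\"ur \cite{bco} bounded the trace of the information by $O(e^\eps)$ for scores of bounded variance and by $O(\eps)$ for sub-Gaussian scores. Our lower bound shows that it is hard to tell which of these two rates a given model has.

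On the computational side, Ghazi, Nasser, Calmon and Issa \cite{gnci} find an optimal mechanism for two hypotheses in polynomial time. The closest work is the preprint \cite{mary} on many hypotheses. It proves NP-hardness of maximizing mutual information at each fixed privacy level. It also connects mechanism design to Grothendieck-type problems, including the matching $2/\pi$ bounds of \cite{nes,brs}. We claim no novelty for the constant $\pi/2$, which we include to cover the limit $\eps\to0$. Factorization mechanisms \cite{enu,nt} are nearly optimal for linear queries and unbiased mean estimation when $\eps=O(1)$, and \cite{mmmm} optimizes the mechanism by local search.

Our rounding extends that of \cite{gw,wp} by the Max-$k$-Cut rule of Frieze and Jerrum \cite{fj}. Random codebooks, and separate treatment of length and direction, are familiar from private mean estimation \cite{bdfkr,isik}. Small-set expansion was used for the hardness of $2\to q$ norms in \cite{bbh} and for robust statistics in \cite{hl}. Tuples of vertices appear in the reduction to Unique Games in \cite{rs}. We combine them with a central limit theorem to obtain a sharp constant.

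\subsection{Overview of our results}

Fix $\eps>0$ with $e^\eps$ rational. A \emph{model} is a pair $(p,J)$. Here $p$ is a positive probability vector on $[n]$, and $J\in\R^{n\times d}$ satisfies $J^T\one=0$. The row $J_x$ is the gradient of $p_\theta(x)$ at a reference parameter, where $p_\theta=p$, and $J_x/p_x$ is the score. Every such pair arises from the family $p_\theta=p+J\theta$ near $\theta=0$.

A \emph{mechanism} is a Markov kernel $Q$ from $[n]$ to a finite set, such that $Q(y|x)\le e^\eps Q(y|x')$ for all $x,x',y$. Outputs of probability zero are deleted. Write $Q_y=(Q(y|x))_x\in\R^n$ and $\bar Q_y=p^TQ_y$. The Fisher information of the report is
\[
F(Q)=\sum_y \frac{(J^TQ_y)(J^TQ_y)^T}{\bar Q_y}.
\]
If a user picks one of several mechanisms at random and reports the choice as well, the information matrices are averaged.

Users may also have a public covariate $t\in[m]$. Group $t$ has proportion $w_t$, its own model $(p^t,J^t)$ for the common parameter, and its own mechanism $Q^t$. The information per user is then $F=\sum_tw_tF^t(Q^t)$. The case $m=1$ is that of identically distributed users. We consider the four classical criteria of experimental design \cite{puk}:
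\[
\Phi_E=\lambda_{\min}(F)\ \le\ \Phi_A=\frac{d}{\tr F^{-1}}\ \le\ \Phi_D=(\det F)^{1/d}\ \le\ \Phi_T=\frac{\tr F}{d},
\]
with $\Phi_A=0$ for singular $F$. Each is concave, homogeneous of degree one, and monotone in the semidefinite order. The criterion $\Phi_A$ is inversely proportional to the asymptotic mean squared error of an efficient estimator. Losing a factor $\alpha$ in it means needing $\alpha$ times as many users.

\medskip\noindent\texttt{Approx-Fisher}, with criterion $\Phi$ and ratio $\alpha\ge1$
\begin{itemize}
\item Input: proportions $w_t$ and models $(p^t,J^t)$ for $t\in[m]$.
\item Goal: output the matrices of mechanisms $Q^1,\dots,Q^m$ for which $\Phi(F)$ is at least $1/\alpha$ times its supremum.
\end{itemize}

We also consider a hypothesis $H\in[M]$ with prior $\pi$, a datum $X\sim p^H$, and a report $Y\sim Q(\cdot|X)$. Let $\MI(Q)$ be the mutual information of $H$ and $Y$, in nats.

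\medskip\noindent\texttt{Approx-Shannon}, with ratio $\alpha\ge1$
\begin{itemize}
\item Input: a prior $\pi$ and distributions $p^1,\dots,p^M$ on $[n]$.
\item Goal: output the matrix of a mechanism $Q$ for which $\MI(Q)$ is at least $1/\alpha$ times its supremum.
\end{itemize}

Algorithms may be randomized and must succeed with probability at least $2/3$. As is customary for Gaussian rounding, we describe ours in real arithmetic. The privacy of their output does not depend on numerical accuracy. Define
\[
\rho_0(\eps)=\frac\pi2\left(\frac{e^\eps+1}{e^{\eps/2}+1}\right)^2,
\qquad
h(\eps)=\frac{(e^\eps-1)^2}{8\eps(e^\eps+1)}.
\]

\begin{theorem}[main results]\label{thm:main}
Let $\Phi$ be any of the four criteria.
\begin{itemize}
\item There is an explicit $\rho(\eps)\le\rho_0(\eps)$ such that \texttt{Approx-Fisher} is solvable in polynomial time for every $\alpha>\rho(\eps)$. It satisfies $\rho(\eps)=(1+o(1))e^\eps/(8\eps)$ as $\eps\to\infty$.
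\item \texttt{Approx-Shannon} is solvable in polynomial time with $\alpha=Ce^\eps/(1+\eps)$, where $C$ is an absolute constant.
\item Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $\alpha<h(\eps)$, neither problem is solvable in polynomial time. For $\Phi_T$ this holds even with $m=1$.
\item Assume only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $\alpha<2\pi/(e^\eps+1)^2$, neither problem is solvable in polynomial time.
\end{itemize}
\end{theorem}

Under the assumptions of the third item, the best ratio for both problems is therefore $\Theta(e^\eps/(1+\eps))$, uniformly in $\eps$. For \texttt{Approx-Fisher} it is asymptotic to $e^\eps/(8\eps)$. The four items are Theorem \ref{thm:fisher}, Theorem \ref{thm:shannon}, Theorem \ref{thm:hard} and Proposition \ref{prop:small}, respectively.

\section{Convex formulation of private mechanisms and connections to zonotopes}\label{sec:convex}

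Consider one group and the trace criterion, and put $e_0=e^\eps-1$. By \cite{kov}, it suffices to use columns $Q_y$ proportional to $\one+e_0b$ with $b\in\{0,1\}^n$. This gives the linear program
\[
\max_{c\ge0}\ \sum_b c_b\,\frac{e_0^2\|J^Tb\|^2}{1+e_0\,p^Tb}
\quad\text{s.t.}\quad \sum_bc_b(\one+e_0b)=\one .
\]
Its dual minimizes $\lambda^T\one$ subject to
\begin{equation}\label{eq:dual}
e_0^2\|J^Tb\|^2\le(1+e_0\,p^Tb)(\lambda^T\one+e_0\,\lambda^Tb)\qquad\text{for all }b\in\{0,1\}^n.
\end{equation}
The convex hull of the points $J^Tb$ is the zonotope $\{J^Tb:b\in[0,1]^n\}$. For small $\eps$, the right side of \eqref{eq:dual} is nearly independent of $b$. The constraint then bounds the radius of this zonotope, as in \cite{wp}. For large $\eps$, the right side is much smaller at sparse patterns than at balanced ones.

This motivates the following relaxation. Its first constraint is the usual one for Max-Cut. The other two are needed for large $\eps$.

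\begin{definition}
Let $\kappa=(e^{\eps/2}-1)^2$, $\sigma=(e^\eps-1)^2/(4e^\eps)$ and $\Sigma=\diag(p)-pp^T$. Define
\[
\cK(p)=\big\{Z\succeq0:\ Z_{xx}\le\kappa\text{ for all }x,\quad \tr(\Sigma Z)\le\sigma,\quad \Sigma^{1/2}Z\Sigma^{1/2}\preceq I\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:relax}
For every mechanism $Q$ there is $Z(Q)\in\cK(p)$ such that $F(Q)=J^TZ(Q)J$ for every $J$ with $J^T\one=0$.
\end{lemma}

Consequently, the optimum of \texttt{Approx-Fisher} is at most the value of the convex program
\begin{equation}\label{eq:sdp}
\max\ \Phi\Big(\sum_tw_t(J^t)^TZ^tJ^t\Big)\quad\text{s.t.}\quad Z^t\in\cK(p^t),\ t\in[m].
\end{equation}

\section{Connections to Max-Cut and small-set expansion}\label{sec:hard}

It is enough to prove lower bounds for the trace criterion with one group.

\begin{lemma}\label{lem:transfer}
Suppose that \texttt{Approx-Shannon}, or \texttt{Approx-Fisher} with one of the four criteria, is solvable in polynomial time with ratio $\alpha$. Then \texttt{Approx-Fisher} with $\Phi_T$ and $m=1$ is solvable in polynomial time with any ratio $\alpha'>\alpha$.
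\end{lemma}

For small $\eps$, hardness is inherited from the radius of a zonotope.

\begin{proposition}\label{prop:small}
If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, neither problem is solvable in polynomial time with $\alpha<2\pi/(e^\eps+1)^2$.
\end{proposition}

The radius can be approximated within a constant, so a growing lower bound needs another source. Identify a weighted undirected graph on a vertex set $U$ with its random walk matrix $G$, and let $\mu$ be the stationary distribution. Inner products and norms of functions on $U$ are those of $L^2(\mu)$, on which $G$ is a self-adjoint contraction. The expansion of $S\subseteq U$ is $1-\langle\one_S,G\one_S\rangle/\mu(S)$.

The \emph{Small-Set Expansion Hypothesis} \cite{rs} states that for every $\eta>0$ there is $\delta>0$ for which two cases are NP-hard to distinguish: some set of measure $\delta$ has expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

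We use a known consequence. Let $\xi_1,\xi_2$ be standard Gaussians with correlation $1-\eta/2$. Put $\Gamma_\eta(a)=\Pr(\xi_1\ge z,\xi_2\ge z)$, where $\Pr(\xi_1\ge z)=a$. This function is increasing. It satisfies $\Gamma_\eta(a)=o(a)$ as $a\to0$, because $(\xi_1+\xi_2)/2$ has variance less than one.

\begin{theorem}[{\cite[Theorem 3.5]{rst}}]\label{thm:rst}
Assume the Small-Set Expansion Hypothesis. For all sufficiently small $\eta>0$, all $q\in\mathbb N$ and all $\gamma>0$, the following cases are NP-hard to distinguish.
\begin{itemize}
\item Yes: $U$ has a partition into sets $S_1,\dots,S_q$, each of measure $1/q$ and expansion at most $2\eta$.
\item No: $\langle\one_S,G\one_S\rangle\le\Gamma_\eta(\mu(S))+\gamma$ for all $S\subseteq U$.
\end{itemize}
\end{theorem}

As in \cite{wapl}, we have written $2\eta$ for the bound $\eta+o(\eta)$ of \cite{rst}.

\subsection{Negative result}

\begin{theorem}\label{thm:hard}
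Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\alpha<h(\eps)$. No polynomial-time algorithm solves \texttt{Approx-Shannon}, or \texttt{Approx-Fisher} with any of the four criteria. For $\Phi_T$ this holds with $m=1$.
\end{theorem}

Choose $q$ so that $r=q/(e^\eps+1)$ is an integer. A user holds $r$ independent vertices, so that $X=(X_1,\dots,X_r)$ has law $p=\mu^{\otimes r}$. Define $\psi:U\to\R^U$ and the score $s$ by
\begin{equation}\label{eq:model}
\psi_v(u)=\frac{G(u,v)-\mu_v}{\sqrt{\mu_v}},\qquad
s(x)=\frac1{\sqrt r}\sum_{i=1}^r\psi(x_i),\qquad J_x=p_x\,s(x).
\end{equation}
A unit vector $\theta\in\R^U$ corresponds to the unit function $\phi(v)=\theta_v/\sqrt{\mu_v}$, and
\begin{equation}\label{eq:proj}
\theta^T\psi=G\phi-\E_\mu\phi .
\end{equation}
In particular $\E s(X)=0$, so $(p,J)$ is a model.

In the Yes case, each part is hit by about an $e^{-\eps}$ fraction of the users. A mechanism can exploit this by favoring the parts that were hit.

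\begin{lemma}\label{lem:yes}
In the Yes case, some mechanism satisfies
\[
\tr F(Q)\ge\frac{(e^\eps-1)^2}{4(e^\eps+1)}\Big((1-2\eta)^2-\frac1q\Big).
\]
\end{lemma}

In the No case, the large values of \eqref{eq:proj} are negligible and a central limit theorem applies. Let $W_1$ denote the Wasserstein distance of order one.

\begin{lemma}\label{lem:no}
Fix $\eta,\delta\in(0,1)$. Let $r$ be sufficiently large in terms of $\eta$ and $\delta$, and let $\gamma=r^{-2}$. In the No case, for every unit vector $\theta$ there is $\varsigma\in[0,1]$ with
$W_1\big(\theta^Ts(X),\mathcal N(0,\varsigma^2)\big)\le10\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Consider the No case. Fix a mechanism, an output $y$ and a unit vector $\theta$. The variable $\ell_y=Q(y|X)/\bar Q_y$ has mean one and lies in $[0,e^\eps]$. By Lemma \ref{lem:no}, we can couple $X$ with a standard Gaussian $\xi$ so that $\E|\theta^Ts(X)-\varsigma\xi|\le10\delta$. Jensen's inequality gives
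\[
\exp\big(\lambda\E[\ell_y\xi]\big)\le\E[\ell_ye^{\lambda\xi}]\le e^{\eps+\lambda^2/2}.
\]
Taking $\lambda=\sqrt{2\eps}$ yields $\E[\ell_y\xi]\le\sqrt{2\eps}$. Thus $\E[\ell_y\theta^Ts(X)]\le\sqrt{2\eps}+10\delta e^\eps$ for every unit $\theta$, and
\begin{equation}\label{eq:no}
\tr F(Q)=\sum_y\bar Q_y\,\big\|\E[\ell_ys(X)]\big\|^2\le\big(\sqrt{2\eps}+10\delta e^\eps\big)^2.
\end{equation}

To make the instance rational, replace each factor $\mu_v^{-1/2}$ in \eqref{eq:model} by a rational number between $\mu_v^{-1/2}$ and $(1+\delta)\mu_v^{-1/2}$. For every $Q$, this multiplies $\tr F(Q)$ by a factor in $[1,(1+\delta)^2]$.

Choose $\eta$ and $\delta$ small, and then $q$ large. The quotient of the bounds in Lemma \ref{lem:yes} and \eqref{eq:no} can be made arbitrarily close to $h(\eps)$, and hence larger than $\alpha$. These parameters do not depend on the graph, so the alphabet $U^r$ has polynomial size. Evaluating $\tr F(Q)$ on the output of an algorithm with ratio $\alpha$ distinguishes the cases of Theorem \ref{thm:rst}. This proves the claim for $\Phi_T$ and $m=1$. Lemma \ref{lem:transfer} gives the other claims.
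\end{proof}

\section{Approximation with ratio $(1+o(1))e^\eps/(8\eps)$}\label{sec:round}

Let $\nu_k$ be the expected maximum of $k$ independent standard Gaussians. Recall that $\nu_2^2=1/\pi$ and that $\nu_k^2\sim2\ln k$. For $\eps\ge1$, set
\begin{equation}\label{eq:param}
k=\lceil e^\eps/\eps^2\rceil,\quad L=\lceil\eps\rceil,\quad R=2\sqrt\kappa,\quad
\Delta=\frac R{2L-1},\quad \tau=\frac{e^\eps-1}{e^\eps-1+kL},
\end{equation}
and define
\begin{equation}\label{eq:rho1}
\rho_1(\eps)=\frac{\sigma+\Delta^2}{\tau\nu_k^2}+\frac{1+\Delta^2}{\tau}+\frac{(1-\tau)R^2}{\tau^2\nu_k^2}.
\end{equation}
Let $\rho=\min\{\rho_0,\rho_1\}$ for $\eps\ge1$, and $\rho=\rho_0$ otherwise.

As $\eps\to\infty$, we have $\sigma\sim e^\eps/4$, $\nu_k^2\sim2\eps$, $\Delta^2=O(e^\eps/\eps^2)$ and $1-\tau=O(1/\eps)$. The first term of \eqref{eq:rho1} is therefore asymptotic to $e^\eps/(8\eps)$, and the other two are $O(e^\eps/\eps^2)$.

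\begin{theorem}\label{thm:fisher}
For each of the four criteria and every $\alpha>\rho(\eps)$, \texttt{Approx-Fisher} is solvable in randomized polynomial time.
\end{theorem}

We round each group separately. Factor $Z\in\cK(p)$ as $VV^T$, with rows $v_x$. Subtracting a common vector from all rows leaves $J^TV$ unchanged. We use one of two settings.
\begin{itemize}
\item \emph{Binary.} Keep the rows, and take $k=2$, $L=1$ and $R=\sqrt\kappa$. Define $\Delta$ and $\tau$ by the formulas in \eqref{eq:param}.
\item \emph{Multiway.} Subtract $\sum_xp_xv_x$ from every row, and use the parameters \eqref{eq:param}.
\end{itemize}
In both settings $\|v_x\|\le R$. Write $v_x=\|v_x\|\hat v_x$ with $\hat v_x$ a unit vector. The rounding has three steps.
\begin{enumerate}
\item Round each $\|v_x\|$ at random to an adjacent point $a_x$ of the grid $\{\pm\Delta,\pm3\Delta,\dots,\pm(2L-1)\Delta\}$, so that $\E a_x=\|v_x\|$.
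\item Independently draw $g_1,\dots,g_k\sim\mathcal N(0,I)$. Give $x$ the label $\big(|a_x|,\ \arg\max_ja_x\hat v_x^Tg_j\big)$. There are $kL$ possible labels.
\item On input $x$, report its label with probability $\tau$. Otherwise report a uniformly random label.
\end{enumerate}
Let $\omega$ denote the randomness of the first two steps. For each $\omega$, the third step defines a kernel $Q^\omega$ whose entries are $1/(e^\eps-1+kL)$ or $e^\eps/(e^\eps-1+kL)$. Hence $Q^\omega$ is a mechanism.

For the analysis, let $\bar g=k^{-1}\sum_jg_j$, and decode the report $(a,j)$ as
\[
T=\frac{a\,(g_j-\bar g)}{\tau\nu_k}.
\]
Write $\rho_*=\rho_0$ in the binary setting and $\rho_*=\rho_1$ in the multiway setting.

\begin{lemma}\label{lem:moments}
Let $X\sim p$ be independent of $\omega$. Then $\E[T\mid X=x]=v_x$ for every $x$, and $\E[TT^T]\preceq\rho_*I$.
\end{lemma}

\begin{proposition}\label{prop:round}
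For every $Z\in\cK(p)$ and every $J$ with $J^T\one=0$, we have
$\E_\omega F(Q^\omega)\succeq J^TZJ/\rho_*$.
\end{proposition}

\begin{proof}
Let $S=J^TQ^\omega_Y/\bar Q^\omega_Y$ be the score of the report $Y$. Then $\E[SS^T]=\E_\omega F(Q^\omega)$, and
\[
\E[TS^T]=\sum_x\E[T\mid X=x]\,J_x^T=V^TJ.
\]
Fix $\theta$ and put $u=V^TJ\theta$, so that $\|u\|^2=\theta^TJ^TZJ\theta$. By Cauchy--Schwarz,
\[
\|u\|^4=\big(\E[(u^TT)(S^T\theta)]\big)^2\le\rho_*\|u\|^2\;\theta^T\E_\omega F(Q^\omega)\,\theta .\qedhere
\]
\end{proof}

\subsection{From the relaxation to a finite mechanism}

We now complete the proof of Theorem \ref{thm:fisher}. Fix $\delta\in(0,1)$. Each set $\cK(p)$ lies in a Frobenius ball of radius $n\kappa$ and contains $\{0\preceq Z\preceq\min(\kappa,\sigma,1)I\}$. The objective of \eqref{eq:sdp} is concave and nonnegative. The ellipsoid method therefore finds, in polynomial time, a feasible point with at least $1-\delta$ times the optimal value.

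Fix a group and its matrix $Z$, and use the setting in which $\rho_*=\rho$. Draw $\omega_1,\dots,\omega_N$ independently, and put $\tau_n=(e^\eps-1)/(e^\eps-1+n)$. By Lemma \ref{lem:relax}, the entries of $Z(Q^\omega)$ lie in $[-\kappa,\kappa]$. Take
\[
N=O\big(\kappa^2n^2\delta^{-2}\tau_n^{-4}\log(2mn)\big).
\]
By Hoeffding's inequality, with probability at least $2/3$, in every group each entry of $N^{-1}\sum_iZ(Q^{\omega_i})$ is within $\delta\tau_n^2/n$ of its mean. The error in operator norm is then at most $\delta\tau_n^2$. Proposition \ref{prop:round} gives
\[
\frac1N\sum_{i=1}^NF(Q^{\omega_i})\succeq\frac1\rho J^TZJ-\delta\tau_n^2J^TJ .
\]

The error term is absorbed by randomized response, $Q^{\rm rr}(y|x)=\tau_n\one[y=x]+(1-\tau_n)/n$, which satisfies $F(Q^{\rm rr})\succeq\tau_n^2J^TJ$. Output the mechanism that uses $Q^{\rm rr}$ with probability $\delta$, otherwise uses a uniformly chosen $Q^{\omega_i}$, and reports its choice. It has $n+NkL$ outputs, and its information is at least $(1-\delta)J^TZJ/\rho$.

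Sum over the groups. Since $\Phi$ is monotone and homogeneous, the ratio achieved is $\rho/(1-\delta)^2$. This is at most $\alpha$ for small $\delta$. \qed

\section{Approximation bound for mutual information}\label{sec:shannon}

Mutual information is not a function of $F$, but the same relaxation and rounding apply.

\begin{theorem}\label{thm:shannon}
There is an absolute constant $C$ such that \texttt{Approx-Shannon} is solvable in randomized polynomial time with $\alpha=Ce^\eps/(1+\eps)$.
\end{theorem}

Let $p=\sum_i\pi_ip^i$. Delete hypotheses and symbols of probability zero; a deleted symbol can be treated like any remaining one. Write $Qp$ for the law of the report when $X\sim p$, so that $\MI(Q)=\sum_i\pi_i\KL(Qp^i\|Qp)$. Define
\[
D_i(Z)=(p^i-p)^TZ(p^i-p).
\]
Lemma \ref{lem:relax} with $J=p^i-p$ shows that $D_i(Z(Q))=\chi^2(Qp^i\|Qp)$. We always have $\KL\le\chi^2$, and privacy gives $\KL(Qp^i\|Qp)\le\eps$. Hence
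\begin{equation}\label{eq:misdp}
\mathrm{OPT}:=\sup_Q\MI(Q)\le\max_{Z\in\cK(p)}\sum_i\pi_i\min\{D_i(Z),\eps\}.
\end{equation}

\begin{lemma}\label{lem:kl}
There are absolute constants $\eps_0\ge1$ and $c>0$ with the following property. Round $Z\in\cK(p)$ in the binary setting if $\eps\le\eps_0$, and in the multiway setting otherwise. Then for every $i$,
\[
\E_\omega\KL(Q^\omega p^i\|Q^\omega p)\ge c\,(1+\eps)e^{-\eps}\min\{D_i(Z),\eps\}.
\]
\end{lemma}

To prove Theorem \ref{thm:shannon}, solve the convex program in \eqref{eq:misdp} within a factor two and round the solution. This gives $\E\MI(Q^\omega)\ge\beta\,\mathrm{OPT}$, where $\beta=c(1+\eps)e^{-\eps}/2$. Every draw has value at most $\mathrm{OPT}$, so a draw has value at least $\beta\,\mathrm{OPT}/2$ with probability at least $\beta/2$. Output the best of $O(1/\beta)$ draws. \qed

\section{Conclusion}

Under the Small-Set Expansion Hypothesis, designing a locally private mechanism in polynomial time costs a factor $\Theta(e^\eps/(1+\eps))$ in the worst case, for both Fisher information and mutual information. For the Fisher criteria, the factor tends to $\pi/2$ as $\eps\to0$ and is asymptotic to $e^\eps/(8\eps)$ as $\eps\to\infty$. Gaussian rounding followed by randomized response attains both limits. Two refinements remain open. We have not determined the exact constant at intermediate $\eps$. Also, our lower bounds for $\Phi_A$, $\Phi_D$ and $\Phi_E$ use public covariates, and we do not know whether these three criteria are easier when $m=1$.

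\appendix

\section{Proofs in Section \ref{sec:convex}}

\subsection{Proof of Lemma \ref{lem:relax}}

Let $c_y=\min_xQ(y|x)$. Then $c_y\le Q(y|x)\le e^\eps c_y$ and $c_y\le\bar Q_y$. Define
\[
V_{xy}=\frac{Q(y|x)-e^{\eps/2}c_y}{\sqrt{\bar Q_y}},\qquad Z(Q)=VV^T .
\]
Since $J^T\one=0$, we have $J^TZ(Q)J=F(Q)$. We check the three constraints.

First, the inequality $(Q(y|x)-c_y)(Q(y|x)-e^\eps c_y)\le0$ rearranges to
\[
\big(Q(y|x)-e^{\eps/2}c_y\big)^2\le\kappa\,c_yQ(y|x).
\]
Dividing by $\bar Q_y\ge c_y$ and summing over $y$ gives $Z(Q)_{xx}\le\kappa$.

Second, average $(Q(y|X)-c_y)(Q(y|X)-e^\eps c_y)\le0$ over $X\sim p$. This gives
\[
\Var Q(y|X)\le(e^\eps c_y-\bar Q_y)(\bar Q_y-c_y)\le\sigma\bar Q_y^2,
\]
because the maximum of $(e^\eps z-1)(1-z)$ over $z\in\R$ is $\sigma$. Hence $\tr(\Sigma Z(Q))=\sum_y\Var Q(y|X)/\bar Q_y\le\sigma$.

Third, given a vector $u$, put $f(y)=u_y/\sqrt{\bar Q_y}$. Then
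\[
u^TV^T\Sigma Vu=\Var\big(\E[f(Y)\mid X]\big)\le\E f(Y)^2=\|u\|^2 .
\]
The matrices $V^T\Sigma V$ and $\Sigma^{1/2}Z(Q)\Sigma^{1/2}$ have the same nonzero eigenvalues, so the last constraint holds. \qed

\section{Proofs in Section \ref{sec:hard}}

\subsection{Proof of Lemma \ref{lem:transfer}}

Let $(p,J)$ be a model with $J\ne0$, and let $\mathrm{OPT}=\sup_Q\tr F(Q)$.

\emph{Fisher criteria.} Append zero columns to $J$ so that $d=2^l$, and index the coordinates by $\mathbb F_2^l$. For $a,b\in\mathbb F_2^l$, define the orthogonal matrix $O_{ab}$ by $O_{ab}e_i=(-1)^{b\cdot i}e_{i+a}$. Averaging over $b$ removes off-diagonal entries, and averaging over $a$ equalizes the diagonal. Thus every matrix $B$ satisfies
\[
\frac1{d^2}\sum_{a,b}O_{ab}BO_{ab}^T=\frac{\tr B}d\,I .
\]
Create $d^2$ groups of equal proportion, with models $(p,JO_{ab}^T)$. Using the same $Q$ in every group gives information $(\tr F(Q)/d)I$. The optimum of each criterion is therefore at least $\mathrm{OPT}/d$. Since $\Phi\le\Phi_T$, a solution $(Q^{ab})$ with ratio $\alpha$ satisfies
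\[
\frac1{d^2}\sum_{a,b}\tr F(Q^{ab})\ge\frac{\mathrm{OPT}}\alpha .
\]
Return the $Q^{ab}$ with the largest trace.

\emph{Mutual information.} Let $s(x)=J_x/p_x$, fix a rational $\delta\in(0,1)$, and put $\lambda=\delta/\max_{x,i}|s_i(x)|$. Use the $2d$ hypotheses $p\pm\lambda Je_i$ with the uniform prior. Their mixture is $p$. With $S=\E[s(X)\mid Y]$ and $X\sim p$, we have
\[
\MI(Q)=\frac1d\sum_{i=1}^d\E\,\varphi(\lambda S_i),\qquad
\varphi(z)=\frac{(1+z)\ln(1+z)+(1-z)\ln(1-z)}2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.
\]
Here $|\lambda S_i|\le\delta$, and $z^2/2\le\varphi(z)\le(1+\delta^2)z^2/2$ for $|z|\le\delta$. Hence, for every $Q$,
\[
\frac{\lambda^2}{2d}\tr F(Q)\le\MI(Q)\le(1+\delta^2)\frac{\lambda^2}{2d}\tr F(Q).
\]
A solution with ratio $\alpha$ for $\MI$ has ratio $(1+\delta^2)\alpha$ for the trace. \qed

\subsection{Proof of Proposition \ref{prop:small}}

Bri\"et, Regev and Saket \cite{brs} proved that, given vectors $b_1,\dots,b_N$, it is NP-hard to approximate $B=\max_{z\in\{-1,1\}^N}\|\sum_jz_jb_j\|^2$ within any constant factor below $\pi/2$. Take $p$ uniform on $\{\pm1,\dots,\pm N\}$, and set $J_{\pm j}=\pm b_j/2$. Then $\max_{z\in[-1,1]^{2N}}\|J^Tz\|^2=B$, and some maximizer satisfies $z_{-j}=-z_j$.

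For this maximizer, the mechanism $Q(\pm|x)=\frac12\big(1\pm\frac{e^\eps-1}{e^\eps+1}z_x\big)$ has uniform output and trace $\big(\frac{e^\eps-1}{e^\eps+1}\big)^2B$.

Conversely, every column of a mechanism has the form $Q_y=\frac{c_y}2\big((e^\eps+1)\one+(e^\eps-1)z^y\big)$, with $z^y\in[-1,1]^{2N}$ and $c_y\le\bar Q_y$. Thus $\tr F(Q)\le(e^\eps-1)^2B/4$.

An algorithm with ratio $\alpha$ for the trace therefore approximates $B$ within $\alpha(e^\eps+1)^2/4<\pi/2$. Now apply Lemma \ref{lem:transfer}. \qed

\subsection{Proof of Lemma \ref{lem:yes}}

For $x\in U^r$, let $A(x)\subseteq[q]$ index the parts that contain some $x_i$. Note that $|A(x)|\le r<q$. For $y\in[q]$, put
\[
b_y(x)=\begin{cases}1,&y\in A(x),\\[2pt] \dfrac{r-|A(x)|}{q-|A(x)|},&y\notin A(x),\end{cases}
\qquad
Q(y|x)=\frac{1+(e^\eps-1)b_y(x)}{D},
\]
where $D=q+(e^\eps-1)r$. Since $b_y(x)\in[0,1]$ and $\sum_yb_y(x)=r$, this is a mechanism. The choice $r=q/(e^\eps+1)$ gives $D=2(q-r)$.

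The parts containing $X_1,\dots,X_r$ are independent and uniform on $[q]$. By symmetry, $\bar Q_y=1/q$. Moreover, $\E[Q(y|X)\mid X_i=u]$ equals $e^\eps/D$ for $u\in S_y$, and equals $(1-e^\eps/D)/(q-1)$ otherwise. The difference of these two values is
\[
\beta=\frac{qe^\eps-D}{D(q-1)}=\frac{(e^\eps-1)(q-r)}{D(q-1)}=\frac{e^\eps-1}{2(q-1)} .
\]
As $\E_\mu\psi=0$, we obtain $J^TQ_y=\sqrt r\,\beta\,\E_\mu[\psi\one_{S_y}]$. By \eqref{eq:proj} and the self-adjointness of $G$,
\[
\big\|\E_\mu[\psi\one_{S_y}]\big\|^2=\|G\one_{S_y}\|^2-\frac1{q^2}
\ge\frac{\langle\one_{S_y},G\one_{S_y}\rangle^2}{\mu(S_y)}-\frac1{q^2}
\ge\frac1q\Big((1-2\eta)^2-\frac1q\Big).
\]
Therefore $\tr F(Q)=q\sum_y\|J^TQ_y\|^2\ge qr\beta^2\big((1-2\eta)^2-1/q\big)$. Finally, $qr\beta^2\ge(e^\eps-1)^2/(4(e^\eps+1))$. \qed

\subsection{Proof of Lemma \ref{lem:no}}

Let $f=\theta^T\psi=G\phi-\E_\mu\phi$, where $\|\phi\|=1$. Then $\E_\mu f=0$ and $\|f\|\le1$. The set $A=\{|f|>\delta\sqrt r\}$ has measure at most $1/(\delta^2r)$.

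We first bound the contribution of $A$. The function $G\one_A$ takes values in $[0,1]$ and has mean $\mu(A)$. Let $B=A\cup\{G\one_A>\delta^4\}$. By Markov's inequality, $\mu(B)\le2/(\delta^6r)$. Splitting the norm over $B$ and its complement, and using the No case, gives
\[
\|G\one_A\|^2\le\delta^4\mu(A)+\langle\one_B,G\one_B\rangle
\le\frac{\delta^2}r+\Gamma_\eta\Big(\frac2{\delta^6r}\Big)+\frac1{r^2}
=\frac{\delta^2+o(1)}r .
\]
The $o(1)$ term tends to zero as $r\to\infty$, at a rate that depends only on $\eta$ and $\delta$. Since $|f|\le G|\phi|+1$, for large $r$ we have
\begin{equation}\label{eq:tail}
\E_\mu[|f|\one_A]\le\langle|\phi|,G\one_A\rangle+\mu(A)\le\|G\one_A\|+\mu(A)\le\frac{2\delta}{\sqrt r}.
\end{equation}
Write $f=f_0+f_1$, where $f_0$ and $f_1$ are $f\one_{A^c}$ and $f\one_A$ with their means subtracted. By \eqref{eq:tail},
\[
\E\Big|r^{-1/2}\sum_if_1(X_i)\Big|\le4\delta .
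\]

The function $f_0$ is bounded by $2\delta\sqrt r$ and has variance $\varsigma^2\le1$. If $\varsigma=0$, we are done. Otherwise we use the following form of the central limit theorem \cite[Theorem 3.1]{cgs}. If $\zeta_i$ are independent and centered, with variances summing to one, then $W_1(\sum_i\zeta_i,\mathcal N(0,1))\le3\sum_i\E|\zeta_i|^3$. After rescaling, this gives
\[
W_1\Big(r^{-1/2}\sum_if_0(X_i),\ \mathcal N(0,\varsigma^2)\Big)\le\frac{3\,\E_\mu|f_0|^3}{\varsigma^2\sqrt r}\le6\delta .
\]
The two errors add up to $10\delta$. \qed

\section{Proofs in Section \ref{sec:round}}

\subsection{Proof of Lemma \ref{lem:moments}}

Condition on $X=x$ and on $a_x$, and put $u=\operatorname{sign}(a_x)\hat v_x$. Decompose $g_j=\xi_ju+g_j^\perp$. The index $j^*$ in the label of $x$ maximizes $\xi_j$, so
\[
g_{j^*}-\bar g=\big(\max_j\xi_j-\bar\xi\big)u+\big(g^\perp_{j^*}-\bar g^\perp\big).
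\]
Given $\xi$, the last term is centered with covariance $(1-1/k)(I-uu^T)$. The function $\max_j\xi_j-\bar\xi$ has mean $\nu_k$, and its gradient has norm at most one. By the Gaussian Poincar\'e inequality, its variance is at most one. Hence
\begin{equation}\label{eq:argmax}
\E[g_{j^*}-\bar g]=\nu_ku,\qquad
\E[(g_{j^*}-\bar g)(g_{j^*}-\bar g)^T]\preceq I+\nu_k^2\,\hat v_x\hat v_x^T .
\end{equation}
A uniformly random label contributes nothing to the mean of $T$, since $\sum_j(g_j-\bar g)=0$. The true label is reported with probability $\tau$. Thus $\E[T\mid X=x]=\E[a_x]\hat v_x=v_x$.

In the binary setting, $T=\pm\sqrt\kappa\,(g_1-g_2)/(2\tau\nu_2)$ with $\tau=(e^\eps-1)/(e^\eps+1)$. Therefore $\E[TT^T]=\frac{\pi\kappa}{2\tau^2}I=\rho_0I$.

In the multiway setting, \eqref{eq:argmax} and the bound $a\le R$ for the random label give
\begin{equation}\label{eq:cond}
\E[TT^T\mid X=x]\preceq\frac{\E a_x^2}\tau\Big(\frac I{\nu_k^2}+\hat v_x\hat v_x^T\Big)+\frac{(1-\tau)R^2}{\tau^2\nu_k^2}\,I .
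\end{equation}
The grid has spacing $2\Delta$, so $\E a_x^2\le\|v_x\|^2+\Delta^2$. The rows are centered, so $\sum_xp_xv_xv_x^T=V^T\Sigma V$. Since $Z\in\cK(p)$, this matrix has trace at most $\sigma$ and norm at most one. It follows that
\[
\sum_xp_x\E a_x^2\le\sigma+\Delta^2,\qquad
\sum_xp_x\E[a_x^2]\,\hat v_x\hat v_x^T\preceq(1+\Delta^2)I .
\]
Averaging \eqref{eq:cond} over $x\sim p$ gives $\E[TT^T]\preceq\rho_1I$. \qed

\section{Proofs in Section \ref{sec:shannon}}

\subsection{Proof of Lemma \ref{lem:kl}}

Write $D=D_i(Z)$ and $D'=\min\{D,\eps\}$. We may assume that $D>0$.

Consider first the multiway setting with $\eps$ large. Let $P_1$ and $P_0$ be the joint laws of $(\omega,Y)$ when $X\sim p^i$ and $X\sim p$, with expectations $\E_1$ and $\E_0$. The quantity to be bounded is $\KL(P_1\|P_0)$. Let $u=V^T(p^i-p)/\sqrt D$, which is a unit vector, and let $\zeta=u^TT$. Lemma \ref{lem:moments} and the centering of the rows give
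\[
\E_0\zeta=0,\qquad\E_0\zeta^2\le\rho_1,\qquad\E_1\zeta=\sqrt D .
\]
Moreover, $|\zeta|\le2R(\tau\nu_k)^{-1}\max_j|u^Tg_j|$, and $\E\max_j|u^Tg_j|^4=O(\ln^2k)=O(\nu_k^4)$. Hence $\E_1\zeta^4\le C_1e^{2\eps}$ for an absolute constant $C_1$.

Every real $z$ satisfies $\min\{z,1\}\ge z-z^4$ and $e^{\min\{z,1\}}\le1+z+z^2$. The Donsker--Varadhan inequality with the test function $\min\{\lambda\zeta,1\}$ therefore gives
\[
\KL(P_1\|P_0)\ge\E_1\min\{\lambda\zeta,1\}-\ln\E_0e^{\min\{\lambda\zeta,1\}}
\ge\lambda\sqrt D-C_1\lambda^4e^{2\eps}-\lambda^2\rho_1 .
\]
Take $\lambda=\sqrt{D'}/(4\rho_1)$. Since $D'\le\eps$ and $\rho_1\sim e^\eps/(8\eps)$, we have $C_1\lambda^2e^{2\eps}=O(\eps^3)$. This is at most $\rho_1$ for all $\eps$ above an absolute constant $\eps_0$. For such $\eps$,
\[
\KL(P_1\|P_0)\ge\lambda\sqrt{D'}-2\lambda^2\rho_1=\frac{D'}{8\rho_1},
\]
which is the required bound.

Now let $\eps\le\eps_0$, and use the binary setting. The likelihood ratio of $Q^\omega p^i$ to $Q^\omega p$ lies in $(0,e^\eps]$. On this interval the second derivative of $z\ln z$ is at least $e^{-\eps}$, so $\KL\ge e^{-\eps}\chi^2/2$. Proposition \ref{prop:round} with $J=p^i-p$ gives
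\[
\E_\omega\KL(Q^\omega p^i\|Q^\omega p)\ge\frac{e^{-\eps}D}{2\rho_0}.
\]
Since $\rho_0$ and $1+\eps$ are bounded on $(0,\eps_0]$, the lemma follows. \qed

\end{document}
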